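\documentclass[11pt,oneside]{article}
\usepackage{amsthm, amsmath, amssymb}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Stability in stochastic hypergraph matching with monotone i.i.d.\ reneging: a corrected criterion and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Bu\v{s}i\'c proposed a stability criterion for stochastic matching on hypergraphs with reneging. Their main theorem states that the criterion is necessary and sufficient, and that online assignment policies stabilise every stabilisable model.

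We show that the theorem is false as stated. There is a stabilisable model, with unit weights, single arrivals and geometric patience, which violates the criterion and which no online assignment policy stabilises.

The sufficiency half, with strict inequalities, is true. We give a short proof of it, using one explicit assignment rule and one Lyapunov function of the queue lengths.

The same argument gives a corrected criterion which is necessary and sufficient, and under which a stationary Markovian policy is stabilising. We work with non-negative weights and batches of finite variance, and assume that reneging is i.i.d.\ in time and monotone in the queue length. For sufficiency, this last assumption can be dropped if the original criterion is read as a uniform bound on waiting times.
\end{abstract}

\section{Introduction}

This article concerns the third paper in the series of Nguyen and Bu\v{s}i\'c on stochastic matching on hypergraphs. In their model, batches of items of finitely many classes enter a buffer, and each hyperedge specifies how much of each class one matching removes. The first two papers \cite{NB1, NB2} treat items that wait for ever, and the third \cite{NB3} lets some classes renege.

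The main result of that paper \cite[Theorem 6.1]{NB3} makes three assertions. A condition, recalled below as Condition \eqref{eq:nb}, is sufficient for stability. It is also necessary. Finally, every stabilisable model is stabilised by a Markovian online assignment policy, which commits each item to a hyperedge on arrival.

We give a short proof of the first assertion. \emph{The other two are false, so the theorem cannot be proved as stated.} We replace them by correct statements and prove those.

\subsection{Motivation}

Reneging items never accumulate, so stability depends on whether they can be supplied fast enough to clear the other items. Condition \eqref{eq:nb} measures this supply after splitting each reneging class at random amongst its hyperedges.

However, an item committed to one hyperedge may miss a short-lived partner that appears at another. Without reneging such a mistake can be repaired later, whereas with reneging the opportunity is lost. An exact criterion must therefore allow reneging items to be pooled.

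\subsection{Literature review}

Without reneging, stability on graphs was characterised by Mairesse and Moyal \cite{MM}, and in linear algebraic terms by Comte et al.\ \cite{Comte}. The hypergraph case is treated in \cite{NB1, NB2, NB4} and by Mathieu \cite{Mathieu}. Our use of a spanning subset of hyperedges follows \cite{Comte, Mathieu}.

With reneging, Jonckheere et al.\ \cite{JMRS} settled the graph case for exponential patience, and Zubeldia et al.\ \cite{ZJM} analysed two small hypergraphs by multi-step Lyapunov arguments. The closest precedent for our corrected criterion is due to Bhambay, Vasantam and Walton \cite[Theorem 1]{BVW}, who describe a capacity region through policies that ignore the request queues. Their service process has finitely many states, and an empty request queue does not block the service of the others. Neither holds in our setting. The general idea of reading stability from a saturated system is classical; see Baccelli and Foss \cite{BF}.

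We know of no proof of the sufficiency of Condition \eqref{eq:nb} other than that of \cite[Sections 5 and 6]{NB3}. It enlarges the state by a virtual matching process, establishes an auxiliary criterion indexed by supports, and estimates a drift over random times. We need none of these steps. We do keep four ideas of Nguyen and Bu\v{s}i\'c \cite{NB2, NB3}: online assignment, the splitting of a hyperedge into two parts, a quadratic measure of imbalance, and the use of surjectivity to perturb an assignment rate.

\subsection{Contributions and organisation}

The simplification comes from one observation. If all non-reneging queues of a hyperedge are long, the supply of reneging items drains them. If one of them is short, all of them are bounded in terms of the imbalance, which assignment alone reduces. Hence the squared queue length plus a large multiple of the squared imbalance has negative drift.

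Unless stated otherwise, weights are non-negative, batches have finite second moment, and reneging is monotone i.i.d.\ (Definition \ref{def:reneging}). The paper is organised as follows.
\begin{itemize}
\item Section \ref{sec:prelim} defines the model and recalls Condition \eqref{eq:nb}.
\item Section \ref{sec:case} gives the counterexample (Theorem \ref{thm:counter}).
\item Section \ref{sec:necessity} states the corrected criterion, Condition \eqref{eq:new}, and derives its necessity from Wald's identity.
\item Section \ref{sec:sufficiency} proves a single drift lemma and applies it to both conditions. Condition \eqref{eq:nb} yields a stabilising Markovian online assignment policy. It is also necessary when reneging items are split at fixed rates and every hyperedge has a positive supply (Theorem \ref{thm:routing}). Condition \eqref{eq:new} is necessary and sufficient amongst all policies (Theorem \ref{thm:main}).
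\item Section \ref{sec:conclusion} lists what is not covered.
\end{itemize}
No result of \cite{NB1, NB2, NB3, NB4} is used in the proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Matching models}

Let $V$ be a finite set of classes and $E$ a finite set of hyperedges. A hyperedge is a non-zero vector $e \in \R_{\geq 0}^V$, and $v \in e$ means $e_v > 0$. Every class lies in some hyperedge, and $G$ is the matrix whose columns are the hyperedges. The batches $k(t) \in \R_{\geq 0}^V$, $t \in \N$, are i.i.d., with finite second moment and means $\mu_v > 0$. We write $\|\cdot\|$ for the Euclidean norm and $a \wedge b$ for $\min\{a, b\}$.

If a quantity $y$ of class $v$ is present after the arrivals of step $t$, a random quantity $S_{v,t}(y)$ stays and the rest reneges. In the notation of \cite{NB3}, $S_{v,t}(y) = (1 - R_v(t))y$.

\begin{definition}
\label{def:reneging}
Reneging is \emph{monotone i.i.d.} if the families of maps $S_t = (S_{v,t})_{v \in V}$ are i.i.d.\ and independent of the arrivals, $\E[S_{v,t}(y)] = (1 - \alpha_v) y$ for constants $\alpha_v \in [0,1]$, and
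\[
S_{v,t}(0) = 0, \qquad 0 \leq S_{v,t}(y') - S_{v,t}(y) \leq y' - y \quad \text{for } 0 \leq y \leq y'.
\]
\end{definition}

The inequalities say that adding items to a queue reduces neither the amount that stays nor the amount that leaves.

\begin{remark}
Any i.i.d.\ sequence of fractions $R(t) \in [0,1]^V$ is of this form, including all-or-nothing reneging. So is binomial reneging, where items leave independently: take $S_{v,t}(y) = \int_0^y \xi_{\lceil s \rceil}\, \mathrm{d}s$ with i.i.d.\ Bernoulli variables $\xi_i$ of mean $1 - \alpha_v$. These are the two mechanisms considered in \cite{NB3}. That paper formally allows the law of $R(t)$ to vary with $t$, in which case long-run rates need not exist. We return to that generality in Lemma \ref{lem:waiting}.
\end{remark}

At step $t$, a vector of matchings $m(t) \in \N^E$ is chosen, and the buffer evolves by
\[
B(t) = S_t\bigl(Z(t) + k(t)\bigr), \qquad Z(t+1) = B(t) - G m(t) \geq 0.
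\]

Let $V^n = \{u \mid \alpha_u = 0\}$ and $V^r = V \setminus V^n$. Superscripts $n$ and $r$ denote restriction to these classes, so that $e$ has a \emph{non-reneging part} $e^n$ and a \emph{reneging part} $e^r$. Let $E^n = \{e \in E \mid e^n \neq 0\}$. For $F \subseteq E^n$, let $G^n_F$ be the matrix with columns $e^n$, $e \in F$.

\subsection{Matching policies}

Let $\cH_t$ be generated by the arrivals, the reneging maps and the policy's independent randomness in the steps before $t$. A policy chooses each $m(t)$ as an $\cH_{t+1}$-measurable vector. It is \emph{stabilising} if there is a compact set $C$ such that, for every initial buffer and every $T$, almost surely
\[
\E[\tau_T \mid \cH_T] < \infty, \qquad \text{where } \tau_T = \min\{t \geq 0 \mid Z(T+t) \in C\}.
\]
As in the necessity proofs of \cite{NB3}, the set $C$ does not depend on the initial buffer. A model is \emph{stabilisable} if it has a stabilising policy.

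\subsection{Assignment rates and online assignment policies}

An item \emph{assigned} to $e$ can only be used in type-$e$ matchings. The class-$v$ items assigned to $e$ form a queue $X_{v,e}$, which reneges through its own map distributed as $S_{v,t}$. These maps are independent in \cite{NB3}; any fixed joint law will do here. An \emph{assignment rate} for $v$ is a vector $(\nu_{v,e})_{e \ni v} \geq 0$ with sum $\mu_v$. Using it means assigning the class-$v$ batch to $e$ with probability $\nu_{v,e}/\mu_v$, by an independent draw.

An \emph{online assignment policy} assigns all items on arrival and, after reneging, makes as many matchings as possible in each hyperedge. It is \emph{stationary Markovian} if its assignment rates are a fixed function of $X(t)$. By a \emph{routing} we mean constant assignment rates $\nu^r$ for the reneging classes.

Fix a routing and a hyperedge $e$ with $e^r \neq 0$. The next lemma says that complete reneging parts are best removed at once.

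\begin{lemma}
\label{lem:greedy}
Let $Y$ and $Y'$ be two copies of the reneging queues of $e$, driven by the same arrivals and maps. At each step, after reneging, remove all complete reneging parts from $Y$, and any feasible number of them from $Y'$. Let $N(t)$ and $N'(t)$ count the parts removed before time $t$. If $Y(0) + d e^r \geq Y'(0)$ with $d \in \N$, then $N(t) + d \geq N'(t)$ for all $t$.
\end{lemma}
\begin{proof}
Put $d(t) = d + N(t) - N'(t)$. We show by induction that $d(t) \geq 0$ and $Y(t) + d(t) e^r \geq Y'(t)$. The second inequality is preserved by arrivals. It is preserved by reneging, because $y' \leq y + c$ with $c \geq 0$ implies $S(y') \leq S(y) + c$. It is preserved by removals, by the definition of $d(t+1)$. Finally, $Y_v(t+1) < e_v$ for some $v \in e^r$, so the second inequality forces $d(t+1) > -1$.
\end{proof}

By the lemma, $\E[N(t)]$ is superadditive when $Y(0) = 0$, and the counts from two initial states differ by a bounded amount. Hence the \emph{supply rate}
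\[
\lambda_e^r = \lim_{t \to \infty} \E[N(t)]/t
\]
exists and does not depend on $Y(0)$. We set $\lambda_e^r = \infty$ if $e^r = 0$. The criterion of \cite{NB3} is that some routing satisfies the following.
\begin{equation}
\label{eq:nb}
\parbox{.82\textwidth}{The matrix $G^n_{E^n}$ is surjective, and $G^n_{E^n} \lambda = \mu^n$ has a solution with $0 < \lambda_e < \lambda_e^r$ for all $e \in E^n$.}
\end{equation}

\begin{remark}
\label{rem:reading}
The displayed condition in \cite{NB3} has $\lambda_e \leq \lambda_e^r$, but the sufficiency proof there uses the strict inequality, which is needed (Remark \ref{rem:strict}). Also, $\lambda_e^r$ is used there in two ways. In the necessity proof it is the rate of the process $Y$, as above. In its displayed definition and in the sufficiency proof, it is the reciprocal of the mean waiting time for a reneging part. We treat the second reading in Lemmas \ref{lem:fails} and \ref{lem:waiting}.
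\end{remark}

\section{A case study: a shared reneging class}
\label{sec:case}

Take classes $u, v, w_1, \dots, w_{10}$ and hyperedges $e_i = \{u, v, w_i\}$, $1 \leq i \leq 10$, with unit weights. One item arrives at each step, and
\[
\mu_u = \frac{1}{1000}, \qquad \mu_v = p, \qquad \mu_{w_i} = \frac{p}{10}, \qquad \text{where } p = \frac{999}{2000}.
\]
Class $u$ does not renege. At each step, independently, each class-$v$ item stays with probability $1/2$ and each class-$w_i$ item stays with probability $1/50$. Write $Z_w = \sum_i Z_{w_i}$.

\subsection{Failure of online assignment}

\begin{lemma}
\label{lem:unstable}
No online assignment policy, Markovian or not, stabilises this model.
\end{lemma}
\begin{proof}
A type-$e_i$ matching at step $t$ uses a class-$w_i$ item that survives this step. Either this item was already waiting, or it has just arrived. In the latter case no class-$v$ item has arrived, so one of the $X_{v,e_i}(t)$ items already assigned to $e_i$ must survive too. As $p < 1/2$,
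\begin{equation}
\label{eq:count}
\E[m_{e_i}(t) \mid \cH_t] \leq \frac{Z_{w_i}(t)}{50} + \frac{1}{20} \cdot \frac{1}{50} \cdot \frac{X_{v,e_i}(t)}{2}.
\end{equation}
Moreover,
\[
\E[Z_v(t+1) \mid \cH_t] \leq \frac{Z_v(t) + 1/2}{2}, \qquad \E[Z_w(t+1) \mid \cH_t] \leq \frac{Z_w(t) + 1/2}{50}.
\]
For $f(z) = z_u - z_v/1000 - z_w/49$, these bounds give
\[
\E[f(Z(t+1)) - f(Z(t)) \mid \cH_t] \geq \frac{1}{1000} - \frac{1}{4000} - \frac{1}{4900} > 0.
\]

Suppose the policy is stabilising with set $C$, and start from the empty buffer. Since $f(Z(T+t)) \leq T + t$ and $\E[\tau_T \mid \cH_T] < \infty$, optional stopping and Fatou's lemma give $f(Z(T)) \leq \max_C f$ almost surely, for every $T$. But with positive probability the first $T$ arrivals are all of class $u$, and then $f(Z(T)) = T$. This is a contradiction for large $T$.
\end{proof}

\begin{lemma}
\label{lem:fails}
No routing satisfies Condition \eqref{eq:nb}, even with weak inequalities. This remains so if $\lambda_e^r$ is replaced by the reciprocal of the mean waiting time for a reneging part, starting from empty queues or from a stationary state.
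\end{lemma}
\begin{proof}
Let $Y$ be the process of Lemma \ref{lem:greedy} for $e_i$, started empty or in a stationary state. The recursions for the means give $\E[Y_v(t)] \leq \nu_{v,e_i}$ and $\E[Y_{w_i}(t)] \leq 1/980$. By the count behind \eqref{eq:count}, the expected number of parts formed in any one step is at most $r_i = \nu_{v,e_i}/2000 + 1/49000$. Thus $\lambda_{e_i}^r \leq r_i$. Also, the waiting time exceeds $t$ with probability at least $1 - t r_i$, so its mean is at least $1/(2 r_i)$.

In each reading, the ten rates therefore sum to at most
\[
2 \sum_i r_i \leq 2 \left(\frac{1}{4000} + \frac{1}{4900}\right) < \frac{1}{1000},
\]
whereas the conservation equation requires $\sum_i \lambda_{e_i} = 1/1000$.
\end{proof}

\subsection{Stability by pooling}

\begin{theorem}
\label{thm:counter}
The model above is stabilisable, although it violates Condition \eqref{eq:nb} and no online assignment policy stabilises it.
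\end{theorem}
\begin{proof}
It remains to show stabilisability. We use Theorem \ref{thm:main} below, whose proof is independent of this section. Suppose class-$u$ items are always available and class-$v$ items are kept in one pool. Make a matching exactly when a newly arrived class-$w_i$ item survives and finds a class-$v$ item.

A type-$e_i$ matching then occurs at step $t \geq 1$ whenever a class-$v$ item arrives at step $t-1$ and survives twice, and a class-$w_i$ item arrives at step $t$ and survives once. This has probability
\[
p \cdot \frac14 \cdot \frac{p}{10} \cdot \frac{1}{50} = \frac{p^2}{2000} > \frac{1}{10000}.
\]
So Condition \eqref{eq:new} holds with $F = E$ and $\lambda_{e_i} = 1/10000$.
\end{proof}

The claim about online assignment in \cite[Theorem 6.1]{NB3} thus fails whatever meaning is given to $\lambda_e^r$. The gap in the necessity proof \cite[Lemma 4.1]{NB3} is that it bounds the supply under an arbitrary policy by the supply rates of routings.

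\section{Stability criterion and necessity}
\label{sec:necessity}

\subsection{Stability criterion}

The case study suggests measuring the supply without splitting the reneging classes.

\begin{definition}
The \emph{saturated model} is the model in which non-reneging items are always available and the reneging queues start empty. A vector $\sigma \in \R_{\geq 0}^E$ is \emph{attainable} if some policy for the saturated model satisfies
\[
\liminf_{L \to \infty} \frac1L \sum_{t < L} \E[m_e(t)] \geq \sigma_e \qquad \text{for all } e \in E.
\]
\end{definition}

The corrected criterion is the following. It holds trivially if $V^n = \emptyset$.
\begin{equation}
\label{eq:new}
\parbox{.82\textwidth}{There are a set $F \subseteq E^n$ and an attainable $\sigma$ such that $G^n_F$ is surjective, and $G^n_F \lambda = \mu^n$ has a solution with $0 < \lambda_e < \sigma_e$ for all $e \in F$.}
\end{equation}

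\begin{remark}
\label{rem:simulate}
A policy may at any time start a simulated copy of the reneging queues, initially empty and driven by the real arrivals and maps. Suppose that at each step it makes at most as many matchings of each type as the copy does. Since the maps are non-decreasing, the real reneging queues dominate the simulated ones by induction. In particular, the reneging items it needs are always present.
\end{remark}

\subsection{Necessity of Condition \eqref{eq:new}}

To clear a large initial stock, a policy must match faster than the arrivals require. We combine one such run for each non-reneging class.

\begin{lemma}
\label{lem:necessity}
Every stabilisable model satisfies Condition \eqref{eq:new}.
\end{lemma}
\begin{proof}
Assume $V^n \neq \emptyset$. Take a stabilising policy with set $C$, and a large integer $N$. For $u \in V^n$, a \emph{$u$-run} starts from the buffer $N \one_u \notin C$, where $\one_u$ is the unit vector of class $u$, and follows the policy until time $\tau_0$. Let $t_u \in [1, \infty)$ be its mean length and $a^u \in \R_{\geq 0}^E$ its mean vector of matchings. By Wald's identity the mean arrivals during the run are $t_u \mu$. Hence $a^u$ is finite, and since non-reneging items leave only by being matched,
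\[
G^n a^u = t_u \mu^n + b^u, \qquad \text{where } b^u = N \one_u - \E[Z^n(\tau_0)].
\]

As $C$ is bounded, the matrix with columns $b^u/N$ tends to the identity when $N \to \infty$. All coordinates of $\mu^n$ are positive. So for large $N$ the vectors $b^u$ form a basis, and $\mu^n = \sum_u \theta_u b^u$ with all $\theta_u > 0$. Put $a = \sum_u \theta_u a^u$ and $\bar t = \sum_u \theta_u t_u$, so that $G^n a = (\bar t + 1) \mu^n$. Define
\[
F = \{e \in E^n \mid a_e > 0\}, \qquad \lambda = \frac{a|_F}{\bar t + 1}, \qquad \sigma = \frac{a}{\bar t}.
\]
Then $G^n_F \lambda = \mu^n$ and $0 < \lambda_e < \sigma_e$ on $F$. The image of $G^n_F$ contains $\mu^n$ and every $G^n a^u$, hence every $b^u$, so $G^n_F$ is surjective.

In the saturated model, simulate one run after another, drawing their types $u$ independently with probabilities proportional to $\theta_u$, and copy their matchings. This is feasible by Remark \ref{rem:simulate}. The runs are i.i.d., so by the renewal--reward theorem the long-run matching rate is the mean number of matchings in a run divided by its mean length. This ratio is $\sigma$, which is therefore attainable.
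\end{proof}

\section{Sufficiency and Markovian policies}
\label{sec:sufficiency}

\subsection{A drift lemma}

Fix $F \subseteq E^n$ such that $G^n_F$ has a right inverse $Q$. Fix $\lambda, \gamma \in \R^F$ with $G^n_F \lambda = \mu^n$ and $0 < \lambda_e < \gamma_e$ for all $e \in F$. Non-reneging items will be assigned to hyperedges of $F$ only, the initial ones arbitrarily. Let $x = (x_{u,e})$ be the vector of their queues, indexed by the pairs with $e \in F$ and $u \in e^n$.

Define linear maps $J$ and $\Sigma$ by $(J\phi)_{u,e} = e_u \phi_e$ and $(\Sigma x)_u = \sum_e x_{u,e}$, so that $\Sigma J = G^n_F$. Let $P$ be the orthogonal projection whose kernel is the image of $J$. Matchings $m$ subtract $Jm$ from $x$, so they do not change the \emph{imbalance} $Px$. Put $q = Px/\|Px\|$, with $q = 0$ if $Px = 0$, and
\begin{equation}
\label{eq:rule}
\nu(x) = J\lambda + \varepsilon\,(J Q \Sigma q - q).
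\end{equation}
Since $\|q\| \leq 1$, we can fix $\varepsilon > 0$ so small that, for all $x$,
\begin{equation}
\label{eq:props}
\Sigma \nu(x) = \mu^n, \qquad P\nu(x) = -\varepsilon q, \qquad 0 \leq \nu_{u,e}(x) \leq e_u \gamma_e - \varepsilon.
\end{equation}
In particular, $\nu(x)$ is an assignment rate for the non-reneging classes.

Let $L, K \geq 1$ be integers. A \emph{block} consists of steps $t, \dots, t + L - 1$, where $t$ is a positive multiple of $L$. Write $N_e$ for the number of type-$e$ matchings in the block, and call $e$ \emph{stocked} if $x_{u,e}(t) \geq K e_u$ for all $u \in e^n$.

\begin{lemma}
\label{lem:drift}
Consider a policy that assigns the non-reneging batches at every step by the rule \eqref{eq:rule}. Suppose that, in every block and for every $e \in F$,
\begin{equation}
\label{eq:supply}
\E[N_e \wedge K \mid \cH_t] \geq L \gamma_e \qquad \text{whenever $e$ is stocked.}
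\end{equation}
Then the policy is stabilising.
\end{lemma}
\begin{proof}
Let $\Delta$ denote the expected increment over a block given $\cH_t$, and write $x = x(t)$. Implied constants depend neither on $t$ nor on the history.

\emph{The imbalance.} In one step, $Px$ changes by the projection of the newly assigned batch. This change has mean $-\varepsilon q$ and bounded second moment, so the one-step drift of $\|Px\|^2$ is at most $-2\varepsilon \|Px\| + O(1)$. Summing over the block and keeping only the first negative term gives
\[
\Delta \|Px\|^2 \leq -2\varepsilon \|Px\| + O(1).
\]

\emph{The non-reneging queues.} Let $A$ be the quantity assigned to $(u,e)$ during the block. Then $0 \leq x_{u,e}(t+L) \leq x_{u,e} + A - e_u (N_e \wedge K)$. Squaring and using \eqref{eq:props},
\[
\Delta x_{u,e}^2 \leq -2\varepsilon x_{u,e} + 2 e_u x_{u,e} \bigl(L\gamma_e - \E[N_e \wedge K \mid \cH_t]\bigr) + O(1).
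\]
If $e$ is stocked, the middle term is non-positive. Otherwise $x_{u',e} < K e_{u'}$ for some $u' \in e^n$. The linear form $x_{u,e}/e_u - x_{u',e}/e_{u'}$ vanishes on the kernel of $P$, so it is $O(\|Px\|)$, and hence $x_{u,e} = O(1 + \|Px\|)$. Summing over $(u,e)$, there is a constant $c > 0$ such that
\[
\Delta \|x\|^2 \leq -2\varepsilon \|x\|_1 + c\,(1 + \|Px\|).
\]

\emph{The reneging queues.} Let $y$ be the total quantity of reneging items, and let $\alpha_* \in (0,1]$ be a lower bound for $\alpha_v$ on $V^r$. We have $\E[y(t+1) \mid \cH_t] \leq (1 - \alpha_*) y(t) + O(1)$ at every step, so $\Delta y \leq -\alpha_* y + O(1)$.

Adding the three estimates, the function
\[
W = \|x\|^2 + \frac{c}{2\varepsilon} \|Px\|^2 + y
\]
satisfies $\Delta W \leq -2\varepsilon \|x\|_1 - \alpha_* y + O(1)$. Since $\|Z\|_1 = \|x\|_1 + y$, we have $\Delta W \leq -1$ whenever $Z(t)$ lies outside a fixed compact set $C$. Given $T$, let $T' \leq T + L$ be the start of the next block. Summing the drift over blocks until one starts in $C$, and using $W \geq 0$, we get $\E[\tau_T \mid \cH_T] \leq L + L\, \E[W(T') \mid \cH_T] < \infty$.
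\end{proof}

\subsection{Sufficiency of Condition \eqref{eq:nb}}

\begin{lemma}
\label{lem:nb}
If a routing satisfies Condition \eqref{eq:nb}, then a stationary Markovian online assignment policy with this routing is stabilising.
\end{lemma}
\begin{proof}
Take $F = E^n$. Let $N_e^*$ be the number of reneging parts that the process $Y$ of Lemma \ref{lem:greedy} forms during a block, if it starts the block empty. Set $N_e^* = \infty$ if $e^r = 0$. This variable is independent of $\cH_t$. Choose $L$ such that $\E[N_e^*] > L\lambda_e$ for all $e \in F$, and then $K$ such that
\[
\gamma_e := \E[N_e^* \wedge K]/L > \lambda_e \qquad \text{for all } e \in F.
\]

Use the routing for the reneging classes and \eqref{eq:rule} for the others. If $e$ is stocked, then either it runs out of non-reneging parts during the block, and $N_e \geq K$, or it matches every reneging part at once, and $N_e \geq N_e^*$ by Lemma \ref{lem:greedy}. In both cases $N_e \wedge K \geq N_e^* \wedge K$, which gives \eqref{eq:supply}.
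\end{proof}

The blocks appear only in the analysis: this policy keeps no clock and no counter. Together with Lemma \ref{lem:necessity}, we obtain the valid part of \cite[Theorem 6.1]{NB3}.

\begin{theorem}
\label{thm:routing}
Consider a model as in Section \ref{sec:prelim}, with monotone i.i.d.\ reneging, and fix a routing $\nu^r$.
\begin{enumerate}
\item[(a)] If $\nu^r$ satisfies Condition \eqref{eq:nb}, then a stationary Markovian online assignment policy stabilises the model.
\item[(b)] Suppose that $\lambda_e^r > 0$ for all $e \in E^n$, and that some stabilising policy assigns the reneging items according to $\nu^r$. Then $\nu^r$ satisfies Condition \eqref{eq:nb}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma \ref{lem:nb}. For (b), regard each reneging queue $(v,e)$ as a class of its own, and the routing as part of the arrivals. Apply Lemma \ref{lem:necessity} to this model; its proof needs positive arrival rates only on $V^n$. We obtain $F$, $\lambda$ and $\sigma$, and Lemma \ref{lem:greedy} gives $\sigma_e \leq \lambda_e^r$.

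Let $Q$ be a right inverse of $G^n_F$. Give each $e \in E^n \setminus F$ the rate $\delta > 0$, and replace $\lambda$ by $\lambda - \delta Q \sum_{e \in E^n \setminus F} e^n$. The conservation equation still holds, and for small $\delta$ so do all the strict inequalities of Condition \eqref{eq:nb}.
\end{proof}

\begin{remark}
\label{rem:strict}
Take one hyperedge $\{u, v\}$ with unit weights, single arrivals with $\mu_u = 1/3$ and $\mu_v = 2/3$, and binomial reneging with $\alpha_u = 0$ and $\alpha_v = 1/2$. Here $\lambda_e = \lambda_e^r = 1/3$, and every policy follows the unique routing. By (b) the model is not stabilisable, so weak inequalities do not suffice.
\end{remark}

Lemma \ref{lem:drift} also covers the second reading in Remark \ref{rem:reading}, in the form used by the sufficiency proof of \cite{NB3}. For the next lemma only, we drop Definition \ref{def:reneging}. We assume merely that each class-$v$ queue loses a fraction with conditional mean $\alpha_v$, given the past and the current arrivals and assignments, and that each batch is independent of the past. The proof of Lemma \ref{lem:drift} used nothing more.

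\begin{lemma}
\label{lem:waiting}
Fix a routing. For $e \in E^n$ with $e^r \neq 0$, let $\rho_e \in (0,1]$ have the following property: after any history that leaves no complete reneging part at $e$, the expected number of steps until one appears is at most $1/\rho_e$. Set $\rho_e = \infty$ if $e^r = 0$. If Condition \eqref{eq:nb} holds with $\rho_e$ in place of $\lambda_e^r$, then the conclusion of Lemma \ref{lem:nb} holds.
\end{lemma}
\begin{proof}
Take $F = E^n$ and $\gamma_e \in (\lambda_e, \rho_e)$. Choose $L$ with $L\rho_e - 1 \geq L\gamma_e$, and then $K \geq L \max\{1, \gamma_e\}$, for all $e \in F$. Use the routing together with \eqref{eq:rule}. Let $e$ be stocked at time $t$. If $e^r = 0$ then $N_e \geq K$ and \eqref{eq:supply} holds, so assume $e^r \neq 0$.

From time $t$ on, mark a step if it contains a type-$e$ matching, or if $K$ such matchings have already been made since $t$. Until $K$ have been made, a non-reneging part is waiting, so no reneging part is left over and the next one is matched at once. Hence the wait for each successive mark has conditional mean at most $1/\rho_e$.

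The number $M$ of marks in the block is at most $N_e \wedge K$, and the first $M + 1$ waits total more than $L$. Whether $M + 1 \geq i$ is known when the $i$-th wait begins. Therefore $L \leq \E[M + 1 \mid \cH_t]/\rho_e$, which gives \eqref{eq:supply}.
\end{proof}

\subsection{Sufficiency of Condition \eqref{eq:new}}

\begin{lemma}
\label{lem:sufficiency}
Every model satisfying Condition \eqref{eq:new} is stabilisable.
\end{lemma}
\begin{proof}
At the start of each block, begin a fresh simulation of a saturated policy attaining $\sigma$. Let $N_e^*$ count its type-$e$ matchings during the block; this variable is independent of $\cH_t$. Choose $L$, $K$ and $\gamma$ as in the proof of Lemma \ref{lem:nb}.

Assign the non-reneging items by \eqref{eq:rule} and leave the reneging items pooled. Carry out each simulated matching of type $e \in F$ if a non-reneging part assigned to $e$ is present, and make no other matchings. This is feasible by Remark \ref{rem:simulate}. If $e$ is stocked, its first $K$ simulated matchings are all carried out, so $N_e \geq N_e^* \wedge K$. This gives \eqref{eq:supply}.
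\end{proof}

The simulation can be removed by the standard argument of negative dynamic programming \cite{Strauch}, which we include for completeness.

\begin{lemma}
\label{lem:markov}
Every stabilisable model has a stabilising policy in which $m(t)$ is a fixed function of $B(t)$.
\end{lemma}
\begin{proof}
Take a stabilising policy with set $C$. Write $B_z = S_0(z + k(0))$, and define an increasing sequence of Borel functions by $h_0 = 0$ and
\[
h_{j+1}(z) = \one_{\{z \notin C\}} \Bigl(1 + \E\Bigl[\min_{m \in \N^E,\ Gm \leq B_z} h_j(B_z - Gm)\Bigr]\Bigr).
\]
By induction on $j$, under the given policy $h_j(Z(T)) \leq \E[\tau_T \mid \cH_T]$ for all $T$ and all initial buffers. Taking $T = 0$ shows that $h = \lim_j h_j$ is finite everywhere. Each minimum is over a finite set, so by monotone convergence $h$ is a fixed point of the recursion.

Now let $m(t)$ be the lexicographically first feasible minimiser of $h(B(t) - Gm)$. Then $\E[h(Z(t+1)) \mid \cH_t] = h(Z(t)) - 1$ whenever $Z(t) \notin C$. Hence $\E[\tau_T \mid \cH_T] \leq h(Z(T)) < \infty$.
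\end{proof}

Lemmas \ref{lem:necessity}, \ref{lem:sufficiency} and \ref{lem:markov} together prove the corrected theorem.

\begin{theorem}
\label{thm:main}
Consider a matching model with non-negative weights, i.i.d.\ batches with positive means and finite second moment, and monotone i.i.d.\ reneging. It is stabilisable if and only if Condition \eqref{eq:new} holds. In that case it is stabilised by a deterministic stationary Markovian policy.
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

Assigning non-reneging items on arrival costs nothing in terms of stability, as the policy of Lemma \ref{lem:sufficiency} shows. Assigning reneging items on arrival can destroy stability. This is why Condition \eqref{eq:nb} is sufficient but not necessary, and why the exact criterion involves all attainable rates.

Like the supply rates of \cite{NB3}, the attainable rates are not given here in closed form, and our policies depend on the parameters of the model. We have not obtained an exact criterion for reneging that is non-monotone or varies with time. Nor have we treated negative weights. The result of \cite[Theorem 7.1]{NB3} for that case is derived from the theorem refuted here, and so needs to be re-examined.

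\end{document}
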